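# Large-width asymptotics in the Lipschitz norm for deep Gaussian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully-connected network with Gaussian parameters and a Lipschitz activation $\phi$ converges, as its width grows, to a Gaussian process whose paths are locally $\gamma$-Hölder for every $\gamma<1$. We study the endpoint $\gamma=1$, both for the limit and for the networks. We show that: i) the limit is locally Lipschitz if and only if it is everywhere differentiable, if and only if $\phi'$ passes a depth-independent integral test, which a $C^1$ activation can fail; ii) the networks of all depths have expected local Lipschitz constants $O(\sqrt I)$, uniformly in the width and in the input dimension $I$, if and only if $\phi'$ also satisfies a one-dimensional entropy inequality; iii) the little-o form of that inequality characterizes dimension-uniform equicontinuity of the gradients, and gives convergence to the Gaussian process in the Lipschitz norm. The last result covers the ReLU and yields a limit law for the Lipschitz constant.

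## 1 Introduction

Gaussian processes entered the theory of wide neural networks with Neal (1995). Consider the network of width $n$ on the input space $\mathbb R^I$,

$$f_i^{(1)}(x,n)=\sum_{j=1}^I w^{(1)}_{ij}x_j+b_i^{(1)},\qquad f_i^{(l+1)}(x,n)=\frac1{\sqrt n}\sum_{j=1}^n w^{(l+1)}_{ij}\phi\big(f_j^{(l)}(x,n)\big)+b_i^{(l+1)},$$

with independent weights $N(0,\sigma_w^2)$ and biases $N(0,\sigma_b^2)$. Lee et al. (2018) and Matthews et al. (2018) identified its Gaussian limit at finitely or countably many inputs. Bracale et al. (2021) proved that, for every Lipschitz $\phi$, convergence holds in $C(\mathbb R^I)$ and the limit is locally $\gamma$-Hölder for all $\gamma<1$. They asked whether their results extend to $\gamma=1$, and whether differentiability passes from $\phi$ to the limit. The endpoint matters because the Lipschitz constant measures worst-case sensitivity to the input, and uniform convergence gives no upper bound on it.

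Later work treats particular activations. Di Lillo et al. (2025) obtain $C^1$ limits when the covariance has a suitable power expansion. Holzmüller and Schölpple (2025) find the Sobolev smoothness of the limit when $\phi$ is smooth away from zero. Favaro et al. (2023) prove quantitative convergence in $L^2$-Sobolev norms and, for smooth $\phi$, in $C^k$ norms. Lipschitz constants are estimated by Geuchen et al. (2023) and Dirksen et al. (2025) for the ReLU, and by Dick et al. (2026) for tanh. The bounds of Dirksen et al. are of sharp order without biases, and contain a $\sqrt{\log n}$ term with biases.

In this paper we treat all Lipschitz activations. We attach to $\phi'$ two one-dimensional quantities, a Dini sum $D$ and an entropy profile $M(\varepsilon)$, and prove the following equivalences.

| Condition on $\phi'$ | Equivalent property | Result |
|---|---|---|
| $D<\infty$ | the limit is locally Lipschitz, or differentiable, or $C^1$ | Theorem 1 |
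| $D<\infty$, $M(\varepsilon)=O(\sqrt\varepsilon)$ | local Lipschitz constants are $O(\sqrt I)$ at every width | Theorem 2 |
| $D<\infty$, $M(\varepsilon)=o(\sqrt\varepsilon)$ | gradients are asymptotically equicontinuous, uniformly in $I$ | Theorem 3 |

The third condition gives convergence in the Lipschitz norm. It holds if $\phi'$ has bounded variation, or has modulus of continuity $\log^{-\alpha}(1/h)$ with $\alpha>1/2$. At $\alpha=1/2$ there is a $C^1$ activation whose limit is nowhere Lipschitz, so both questions above have negative answers in general. Finite width brings a second obstruction: the limit can be $C^1$ while the Lipschitz constants of the networks grow like $\sqrt n$.

These examples show that two auxiliary statements in the literature need a further hypothesis on $\phi$. They are the width-independent Lipschitz bound in the arXiv version of Hanin (2021), and the local boundedness of the limiting gradient remarked in Section 2 of Favaro et al. (2023). The examples do not affect convergence in $C(\mathbb R^I)$.

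Section 2 fixes the setting and Section 3 outlines the approach. Section 4 contains the results and the main arguments, with the longer proofs given in the supplementary material (SM). Section 5 discusses their scope.

## 2 Setting

Throughout, $\sigma_w,\sigma_b>0$ and $\phi$ is $L$-Lipschitz. We put $\psi=\phi'$ where the derivative exists and $\psi=0$ elsewhere. It is convenient to write

$$f_j^{(l)}(x,n)=\langle G_j^{(l)},a^{(l)}(x)\rangle,\qquad a^{(1)}(x)=(\sigma_wx,\sigma_b),\qquad a^{(l+1)}(x)=\Big(\tfrac{\sigma_w}{\sqrt n}\big(\phi(f_j^{(l)}(x,n))\big)_{j\le n},\ \sigma_b\Big),$$

with independent standard Gaussian vectors $G_j^{(l)}$. The matrix with rows $G_1^{(l)},\dots,G_n^{(l)}$ is $G^{(l)}$, and $\|\cdot\|$ is the operator norm. We write $f^{(l)}(n)=f_1^{(l)}(\cdot,n)$. Its limit $f^{(l)}$ is the continuous centered Gaussian process with covariance

$$\Sigma_1(x,y)=\sigma_b^2+\sigma_w^2\langle x,y\rangle,\qquad \Sigma_{l+1}(x,y)=\sigma_b^2+\sigma_w^2\,\mathbb E\big[\phi(f^{(l)}(x))\phi(f^{(l)}(y))\big].$$

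Let $B_R$ be the open centered ball of radius $R$ in $\mathbb R^I$. Let $\mathrm{Lip}_R(f)$ be the Euclidean Lipschitz constant of $f$ on $B_R$, and let

$$\Delta_{R,\delta}(f)=\sup_{|z|<\delta}\mathrm{Lip}\big(f(\cdot+z)-f;\ B_R\cap(B_R-z)\big).$$

Both are lower semicontinuous under locally uniform convergence. For locally Lipschitz $f$, they are the essential suprema of $|\nabla f(x)|$ and of $|\nabla f(x)-\nabla f(x')|$ over $x,x'\in B_R$ with $|x-x'|<\delta$.

We denote by $\gamma_\sigma$ the law $N(0,\sigma^2)$ and also its density, and by $\Phi_\sigma$ its distribution function. Put $r_m=2^{-2^m}$ for $m\ge0$, so that $r_{m+1}=r_m^2$.

**Definition 1 (Dini sum).** Let

$$\omega_\sigma(h)=\sup_{|s|\le h}\|\psi(\cdot+s)-\psi\|_{L^2(\gamma_\sigma)},\qquad D_\sigma=\sum_{m\ge0}2^{m/2}\omega_\sigma(r_m).$$

By monotonicity, $D_\sigma<\infty$ if and only if $\int_0^{1/2}\frac{\omega_\sigma(h)}{h\sqrt{\log(1/h)}}\,dh<\infty$.

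An *$m$-cell* is a dyadic subinterval of $(0,1)$ of length $2^{-m}$. For a function $p$ on $(0,1)$, let $p_m$ be its average over $m$-cells. For a probability density $p$, let $H_m(p)=\int p_m\log p_m$.

**Definition 2 (entropy profile).** For $\varepsilon>0$ put $k(\varepsilon)=\max\{0,\lceil4\log_2(1/\varepsilon)\rceil\}$. Let $\mathcal P(\varepsilon)$ be the set of probability densities $p$ on $(0,1)$ with $p_{k(\varepsilon)}=1$ and $H_m(p)\le\varepsilon m$ for all $m$. With $\Psi=\psi\circ\Phi_\sigma^{-1}$, let

$$M_\sigma(\varepsilon)=\sup_{p\in\mathcal P(\varepsilon)}\Big|\int_0^1\Psi\,(p-1)\Big|.$$

Thus $M_\sigma(\varepsilon)$ measures how far the mean of $\phi'$ can be moved by biasing the binary digits of a Gaussian quantile. The first $k(\varepsilon)$ digits must stay fair, and the entropy budget is $\varepsilon$ per digit. The function $M_\sigma$ is nondecreasing and at most $2L$. Our three conditions concern $\phi$ alone:

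- **(D)** $D_\sigma<\infty$ for every $\sigma>0$.
- **(M)** $M_\sigma(\varepsilon)=O(\sqrt\varepsilon)$ as $\varepsilon\to0$, for every sufficiently large $\sigma$.
- **(M$_0$)** $M_\sigma(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\to0$, for every sufficiently large $\sigma$.

Constants $c,C>0$ may change from line to line. They may depend on $\phi,\sigma_w,\sigma_b,l,R,\sigma$ and on the parameter $A$ below, but not on $I$, $n$ or $\varepsilon$.

## 3 Plan sketch

We rely on three known results.

**Proposition 1 (Bracale et al., 2021).** For fixed $I$ and $l$, $f^{(l)}(n)$ converges in distribution to $f^{(l)}$ in $C(\mathbb R^I)$. The convergence is joint over the units, whose limits are independent. For every even $q$, $\mathbb E|f_1^{(l)}(x,n)-f_1^{(l)}(y,n)|^q\le C_q|x-y|^q$ uniformly in $n$.

By the Kolmogorov–Chentsov bound, it follows that $\sup_n\mathbb E\sup_{B_R}|f^{(l)}(n)|^2<\infty$.

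**Proposition 2 (Fernique, 1975; Talagrand, 2014).** Let $(Y_t)_{t\in T}$ be a centered Gaussian process and $d(s,t)=\|Y_s-Y_t\|_2$.

a) If $T$ is a cube and $d(s,t)\le\rho(|s-t|)$, with $\rho$ nondecreasing and $\sum_m2^{m/2}\rho(r_m)<\infty$, then $Y$ has a continuous version.

b) If $T$ is countable and $\sup|Y_t|<\infty$ with positive probability, then $\mathbb E\sup|Y_t|<\infty$.

c) If $\mathbb E\max_{T'}|Y_t|\le w$ for all finite $T'\subset T$, there are $T_m\subset T$ with $|T_m|\le2^{2^m}$ and $\sup_t\sum_m2^{m/2}d(t,T_m)\le Cw$, where $C$ is universal.

**Proposition 3 (Talagrand's inequality; Massart, 2000).** Let $Z=\max_F|\sum_{j\le n}F(\xi_j)|$, where the $\xi_j$ are iid and $F$ ranges over finitely many centered functions, bounded by $b$ and of variance at most $\theta^2$. Then $\mathbb P\big(Z>2\mathbb EZ+C(\theta\sqrt{nt}+bt)\big)\le e^{-t}$ for $t>0$, where $C$ is universal.

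We also use symmetrization, contraction and the bounded differences inequality (Boucheron et al., 2013). An $n\times N$ standard Gaussian matrix satisfies $\mathbb P(\|G\|>\sqrt n+\sqrt N+t)\le e^{-t^2/2}$. Finally, for $\lambda>0$ and a density $p$ on a probability space,

$$\mathbb E\max_i\xi_i\le\frac1\lambda\log\sum_i\mathbb Ee^{\lambda\xi_i},\tag{1}$$

$$\int Fp\le\int p\log p+\log\int e^F.\tag{2}$$

The proof has four steps.

**Step A)** We compare the increments of the limiting gradient with $\omega_\sigma$, from above and below. The test has the form of the classical continuity test of Fernique and of Marcus and Shepp (1970).

**Step B)** We bound the derivative of one layer in one direction. Chaining handles the coarse scales. At fine scales we look at a typical unit evaluated at the maximizing input. Locating that input to $m$ digits costs $O(Im)$ bits, shared among $n$ units, which leads to $M_\sigma(I/n)$. The split into two ranges of scales is modeled on Giné and Zinn (1984). Information bounds on a maximizer at many scales appear in Asadi et al. (2018).

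**Step C)** We pass from one direction to a set of directions, at a cost given by its Gaussian width, in the spirit of Chevet's inequality (Ledoux and Talagrand, 1991). This closes the induction over layers.

**Step D)** We show that, when $I/n$ is of order $\varepsilon$, some input realizes a bias of order $M_\sigma(\varepsilon)$. We plant such an input, show that planting costs little entropy, and conclude by concentration. This scheme comes from random combinatorial structures (Frieze, 1990; Achlioptas and Coja-Oghlan, 2008).

## 4 Large-width limits in the Lipschitz norm

### 4.1 Regularity of the limiting process

**Lemma 1 (one unit).** Let $A\ge1$ and $\sigma\ge2A$. Let $(g,g',y)$ be a centered Gaussian vector with $\|y\|_2=1$ and $\|g\|_2,\|g'\|_2\in[1/A,A]$. Let $S=vy$, with $v$ an independent standard Gaussian. Then, for Borel $F\ge0$ and $r>0$,

$$\mathbb E[e^{|S|/2}F(g)]\le C_0\int F\,d\gamma_\sigma,\tag{3}$$

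$$\mathbb E\big[e^{|S|/4}(\psi(g)-\psi(g'))^2\big]\le C\big(\omega_\sigma(r)+\|g-g'\|_2/r\big)^2.\tag{4}$$

*Proof.* Let $q=\|g\|_2$ and write $y=\kappa g/q+\sqrt{1-\kappa^2}\,\xi$, with $\xi$ standard Gaussian and independent of $(g,v)$. Then $|S|/2\le(v^2+\xi^2+g^2/q^2)/4$. Since $e^{u^2/(4q^2)}\gamma_q(u)\le C\gamma_\sigma(u)$, we get (3).

Let $\bar\psi(u)$ be the average of $\psi$ over $[u-r,u+r]$. It is $L/r$-Lipschitz, and $\|\psi-\bar\psi\|_{L^2(\gamma_\sigma)}\le\omega_\sigma(r)$. Apply (3) to $(\psi-\bar\psi)^2$ at $g$ and at $g'$, and the Cauchy–Schwarz inequality to the term $\bar\psi(g)-\bar\psi(g')$. This gives (4). ∎

The limit has mean-square directional derivatives $Y_e^{(l)}(x)$, and

$$Y_e^{(l+1)}\ \text{ has the covariance of }\ x\mapsto\sigma_w\,\psi(f^{(l)}(x))\,Y_e^{(l)}(x),\tag{5}$$

where covariance means the kernel of second moments. Indeed, $f^{(l+1)}(x)\mapsto(\sigma_w\phi(f^{(l)}(x)),\sigma_b)$ preserves inner products. By induction, the difference quotients of $\phi(f^{(l)})$ converge in probability, because $f^{(l)}(x)$ has a density. They are dominated by $L$ times those of $f^{(l)}$, so they converge in $L^2$.

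**Lemma 2 (irregularity).** Let $l\ge2$ and $D_\sigma=\infty$. Almost surely, $f^{(l)}$ is Lipschitz on no ball contained in $\{x:\Sigma_1(x,x)>4\sigma^2\}$.

The proof is in SM A.

**Theorem 1 (regularity of the limit).** For any fixed $I\ge1$ and $l\ge2$, the following are equivalent:

i) (D) holds;

ii) $f^{(l)}$ is almost surely of class $C^1$;

iii) $f^{(l)}$ is locally Lipschitz with positive probability;

iv) $f^{(l)}$ is everywhere differentiable with positive probability.

*Proof.* Assume (D), and fix a cube and a coordinate direction $e$. Let $\rho_l(h)$ be the supremum of $\|Y_e^{(l)}(x)-Y_e^{(l)}(x')\|_2$ over $|x-x'|\le h$ in the cube. Then $\rho_1=0$. For large $\sigma$, (4) and (5) give

$$\rho_{l+1}(r_{m+1})\le C\rho_l(r_{m+1})+C(\omega_\sigma(r_m)+r_m).$$

By induction and Proposition 2a, $Y_e^{(l)}$ has a continuous version. The identity $f^{(l)}(x+te)-f^{(l)}(x)=\int_0^tY_e^{(l)}(x+se)\,ds$ holds almost surely for each $(x,t)$, hence for all $(x,t)$ by continuity. This proves ii), which implies iii) and iv).

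If (D) fails, Lemma 2 excludes iii). It also excludes iv). Indeed, if $f$ is differentiable on a closed ball $B$, the closed sets $\{x\in B:|f(y)-f(x)|\le N|y-x|\ \forall y\in B\}$, $N\ge1$, cover $B$. By Baire's theorem one of them contains a ball, on which $f$ is Lipschitz. ∎

### 4.2 Lipschitz constants at finite width

We first isolate one layer. Let $A\ge1$, $\sigma\ge2A$ and $\varepsilon=I/n\le1$. Let $X\subset B_A$ be finite. Let $a:X\to\mathbb R^N$, with $N\le n+2$, be $A$-Lipschitz and satisfy $1/A\le|a|\le A$. Let $G\in\mathbb R^{n\times N}$ and $v\in\mathbb R^n$ be independent and standard Gaussian, and put $g_j(x)=\langle G_j,a(x)\rangle$. For $\beta\in\mathbb R^N$ define

$$V_x(\beta)=\frac1{\sqrt n}\sum_{j=1}^nS_j\,\psi(g_j(x)),\qquad S_j=v_j\langle G_j,\beta\rangle,$$

$$Z(\beta)=\max_{x\in X}|V_x(\beta)|,\qquad Z_m(\beta)=\max_{|x-x'|\le r_{m+1}}|V_x(\beta)-V_{x'}(\beta)|.$$

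Our bounds do not depend on $X$ or $a$. They are expressed through

$$\theta_m=\omega_\sigma(r_m)+r_m,\qquad\Theta_m=\sum_{i\ge m}2^{i/2}\theta_i,\qquad\Xi(\varepsilon)=\frac1{\sqrt\varepsilon}\int_1^\infty\frac{M_\sigma(\varepsilon z)}{z^2}\,dz+\sqrt\varepsilon\log^2\frac e\varepsilon.$$

For large $\sigma$, $\Xi$ is bounded under (M). Under (M$_0$) it tends to $0$ with $\varepsilon$, by dominated convergence.

**Lemma 3 (one direction).** If $|\beta|=1$, then $\mathbb EZ(\beta)\le C\sqrt I\,(\Theta_0+\Xi(\varepsilon))$. If also $\varepsilon^6\le r_{m+1}$, then $\mathbb EZ_m(\beta)\le C\sqrt I\,(\Theta_m+\Xi(\varepsilon))$.

This is Step B, and it is proved in SM B. For compact $K\subset\mathbb R^N$, let $\mathrm{rad}(K)=\max_K|\beta|$ and $w(K)=\mathbb E\max_K|\langle G_1,\beta\rangle|$.

**Lemma 4 (many directions).** With $z=\sup_{|\beta|=1}\mathbb EZ(\beta)$, we have $\mathbb E\max_KZ\le C\,(z\,\mathrm{rad}(K)+w(K))$.

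*Proof.* Let $|\beta|=1$. Resampling $(v_j,G_j)$ changes $Z(\beta)$ by at most $L(|S_j|+|S_j'|)/\sqrt n$. The martingale differences of $Z(\beta)$ are therefore bounded by $L(|S_j|+1)/\sqrt n$, and

$$\mathbb Ee^{\lambda(Z(\beta)-z)}\le e^{C\lambda^2}\qquad(0\le\lambda\le c\sqrt n).$$

We also have the deterministic bound $Z(\beta)\le L|v|\|G\|/\sqrt n$.

Let $K_m\subset K$ be the sets of Proposition 2c. Let $U_m$ consist of the normalized nonzero elements of $K_m\cup(K_m-K_{m-1})$, so that $|U_m|\le e^{C2^m}$. Put

$$\Gamma=\sup_{m\ge1}2^{-m/2}\max_{U_m}(Z-z)_+.$$

The terms with $2^m>n$ are at most $L|v|\|G\|/n$. For $2^m\le n$, the choice $\lambda=c2^{m/2}$ shows that the $m$-th term exceeds $t$ with probability at most $\exp(2^m(C-ct))$. Hence $\mathbb E\Gamma\le C$.

We may assume $K\ne\{0\}$. Let $m_0\ge1$ be least with $2^{m_0/2}\mathrm{rad}(K)\ge w(K)$. Since $w(K)\ge c\,\mathrm{rad}(K)$, we also have $2^{m_0/2}\mathrm{rad}(K)\le Cw(K)$. For $\beta\in K$, let $\beta_m$ be a nearest point of $K_m$. Then $\sum_m2^{m/2}|\beta_m-\beta_{m-1}|\le Cw(K)$, and so $\sum_{m>m_0}|\beta_m-\beta_{m-1}|\le C\,\mathrm{rad}(K)$. As $Z$ is a seminorm,

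$$Z(\beta)\le|\beta_{m_0}|(z+2^{m_0/2}\Gamma)+\sum_{m>m_0}|\beta_m-\beta_{m-1}|(z+2^{m/2}\Gamma)\le Cz\,\mathrm{rad}(K)+C\Gamma w(K).\qquad∎$$

**Lemma 5 (upper bound).** For every $l$ and $R$, every sufficiently large $\sigma$, and all $I\le n$,

$$\mathbb E\,\mathrm{Lip}_R(f^{(l)}(n))\le C\sqrt I\,\big(1+D_\sigma+\Xi(I/n)\big).$$

*Proof.* We have $\mathrm{Lip}_R(f^{(l)}(n))\le C|G_1^{(l)}|\prod_{i<l}(\|G^{(i)}\|/\sqrt n)$. Thus, for all $I$ and $n$,

$$\|\mathrm{Lip}_R(f^{(l)}(n))\|_2\le C\sqrt{\max(n,I)}.\tag{6}$$

Let $\mathcal E_l$ be the event that $\|G^{(i)}\|\le4\sqrt n$ for all $i<l$. Its complement has probability at most $le^{-n}$, so by (6) it contributes $O(n^{-1/2})$ to the expectation. On $\mathcal E_l$, the map $a^{(l)}$ is $A$-Lipschitz and $1/A\le|a^{(l)}|\le A$ on $B_R$. Here $A\ge R$ does not depend on $I$ or $n$, and we take it valid for all the layers considered.

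An essential supremum equals, almost surely, the supremum along an iid uniform sample. By Fubini's theorem and monotone convergence, it suffices to bound

$$W_l=\mathbb E\big[\max_{x\in X}|\nabla f^{(l)}(n)(x)|;\ \mathcal E_l\big]$$

uniformly over finite $X\subset B_R$. Every pre-activation has a density, so the chain rule holds almost surely at all points of $X$.

Let $J^{(l)}$ be the Jacobian of $a^{(l)}$. Condition on $G^{(1)},\dots,G^{(l-1)}$ in $\mathcal E_l$, and put $K=\{J^{(l)}(x)u:x\in X,|u|\le1\}$. Then $\mathrm{rad}(K)\le A$, and $w(K)$ is the conditional mean of $\max_X|\nabla f^{(l)}(n)|$. With $a=a^{(l)}$ and $G=G^{(l)}$,

$$\langle\nabla f^{(l+1)}(n)(x),u\rangle=\sigma_wV_x(J^{(l)}(x)u).$$

Lemmas 3 and 4 give $W_{l+1}\le CW_l+C\sqrt I(\Theta_0+\Xi(I/n))$. Since $W_1\le\sigma_w\sqrt I$, the claim follows. ∎

**Lemma 6 (lower bound).** Let $\sigma>\sigma_b$ and define $R>0$ by $\sigma^2=\sigma_b^2+\sigma_w^2R^2$. For every sufficiently small $\varepsilon$, with $I=\lceil32\varepsilon n\rceil+2$,

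$$\liminf_{n\to\infty}n^{-1/2}\,\mathbb E\,\Delta_{R+1,2\varepsilon}(f^{(2)}(n))\ge cM_\sigma(\varepsilon)-C\varepsilon.$$

This is Step D, and it is proved in SM C.

**Theorem 2 (width-independent Lipschitz constants).** The following are equivalent:

i) (D) and (M) hold;

ii) for every $l\ge2$ and $R>0$, $\ \sup_{I,n\ge1}I^{-1/2}\,\mathbb E\,\mathrm{Lip}_R(f^{(l)}(n))<\infty$;

iii) the bound in ii) holds for $l=2$ and every $R$.

*Proof.* If i) holds, ii) follows from Lemma 5 for $I\le n$ and from (6) for $I>n$. Clearly ii) implies iii).

Assume iii). For $I=1$, Proposition 1 and lower semicontinuity show that $f^{(2)}$ is locally Lipschitz. So (D) holds by Theorem 1. Since $\Delta_{R,\delta}\le2\,\mathrm{Lip}_R$, Lemma 6 gives $M_\sigma(\varepsilon)=O(\sqrt\varepsilon)$ for every $\sigma>\sigma_b$. ∎

### 4.3 The functional limit

For the Lipschitz norm, the role of tightness is played by the property

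$$\lim_{\delta\to0}\ \limsup_{I/n\to0}\ I^{-1/2}\,\mathbb E\,\Delta_{R,\delta}(f^{(l)}(n))=0\qquad\text{for every }R.\tag{7}$$

The upper limit runs over all pairs $(I,n)$ with $I/n\to0$, so it includes $n\to\infty$ at fixed $I$.

**Lemma 7 (equicontinuity).** If (D) and (M$_0$) hold, then (7) holds for every $l$.

The proof is in SM D.

**Theorem 3 (functional limit in the Lipschitz norm).** The following are equivalent: i) (D) and (M$_0$) hold; ii) (7) holds for every $l$; iii) (7) holds for $l=2$.

Under these conditions, fix $I$ and $l$. In every coupling in which $f^{(l)}(n)\to f^{(l)}$ locally uniformly in probability,

$$\mathbb E\Big[\sup_{B_R}|f^{(l)}(n)-f^{(l)}|+\mathrm{Lip}_R\big(f^{(l)}(n)-f^{(l)}\big)\Big]\to0\qquad\text{for every }R.$$

Such a coupling exists, simultaneously for all units. In particular, $\mathrm{Lip}_R(f^{(l)}(n))$ converges in distribution to $\sup_{B_R}|\nabla f^{(l)}|$, and its expectation converges too.

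*Proof.* Let $\kappa$ be a smooth probability density supported in $B_\delta$, with $\delta\le1$. For continuous $f$,

$$\mathrm{Lip}_R(f-f*\kappa)\le\Delta_{R+1,\delta}(f),\qquad\mathrm{Lip}_R(f*\kappa)\le\|\nabla\kappa\|_1\sup_{B_{R+1}}|f|.\tag{8}$$

Lemma 7 shows that i) implies ii), and ii) implies iii). Assume iii). For $I=1$, (8) bounds $\mathbb E\,\mathrm{Lip}_R(f^{(2)}(n))$ for large $n$, and (D) follows as in Theorem 2. For fixed $\delta$ and $2\varepsilon<\delta$ we have $\Delta_{R+1,2\varepsilon}\le\Delta_{R+1,\delta}$. Lemma 6 then bounds $\limsup_{\varepsilon\to0}M_\sigma(\varepsilon)/\sqrt\varepsilon$ by $C$ times the upper limit in (7), at radius $R+1$. Letting $\delta\to0$ gives (M$_0$).

A coupling exists by Proposition 1 and Skorokhod's representation theorem. In any such coupling, $\mathbb E\sup_{B_{R+1}}|f^{(l)}(n)-f^{(l)}|\to0$ by uniform integrability. Apply (8) to $f^{(l)}(n)-f^{(l)}$, and bound $\mathbb E\Delta_{R+1,\delta}(f^{(l)})$ by lower semicontinuity. This gives

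$$\limsup_n\mathbb E\,\mathrm{Lip}_R(f^{(l)}(n)-f^{(l)})\le2\limsup_n\mathbb E\,\Delta_{R+1,\delta}(f^{(l)}(n)).$$

Now let $\delta\to0$. ∎

### 4.4 Examples

**Proposition 4 (sufficient conditions).** Suppose that $\psi=\psi_1+\psi_2$ almost everywhere, where $\psi_1$ has bounded variation on $\mathbb R$, $\psi_2$ is bounded, and

$$|\psi_2(u+h)-\psi_2(u)|\le C\log^{-\alpha}(1/h)\qquad(0<h\le1/2)$$

for some $\alpha>1/2$. Then (D) and (M$_0$) hold.

The proof is in SM E. Theorems 1–3 therefore give their positive conclusions for every convex Lipschitz activation, including the ReLU and the leaky ReLU. The same holds for ELU, SELU, GELU, SiLU, tanh, hard tanh and the sine.

**Example 1 (a $C^1$ activation with a nowhere Lipschitz limit).** Let

$$\psi(u)=\sum_{j\ge0}2^{-j/2}\cos(\pi u/r_j).$$

Its primitive $\phi$ is Lipschitz and $C^1$. For $h\le r_m$, a shift by $h$ changes the terms with $j<m$ by $O(r_{m-1})$ in total, and the others by $O(2^{-m/2})$. So $\psi$ has modulus of continuity $C\log^{-1/2}(1/h)$.

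A shift by exactly $r_m$ preserves the terms with $j>m$ and reverses the sign of the $m$-th term. Hence $\omega_\sigma(r_m)\ge2^{-m/2}$ for large $m$, and $D_\sigma=\infty$ for every $\sigma$. Apply Lemma 2 with $\sigma<\sigma_b/2$. For every $l\ge2$, the limit is Lipschitz on no ball and, by the Baire argument above, it is nondifferentiable on a dense set. The exponent $1/2$ in Proposition 4 is therefore sharp.

**Example 2 (a $C^1$ limit of networks with Lipschitz constant $\sqrt n$).** Let $\phi$ be a primitive of $1_U$, where

$$U=\bigcup_{m\ge m_0}\big(2^{-m}\mathbb Z+(-r_m,r_m)\big).$$

This set is open and dense. A Gaussian law of fixed variance and arbitrary mean gives mass at most $C\eta$ to a $1$-periodic set of density $\eta$. Thus

$$\omega_\sigma(h)^2\le C\sum_m2^m\min(h,r_m)\le C\sqrt h,$$

so (D) holds and every $f^{(l)}$ is $C^1$. Choose $m_0$ so that every translate of $U$ has $\gamma_{\sigma_b}$-measure at most $1/2$.

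Fix $I$, $R$ and $l\ge2$, and restrict the input to $te_1$, $0<t<R$. Let $y_j$ be the slope in $t$ of unit $j$ of layer $l-1$ in the *linear* network with the same weights. Put $S_j=w^{(l)}_{1j}y_j$. Up to a constant, $y_j$ is distributed as a standard Gaussian times $l-2$ independent factors $\chi_n/\sqrt n$. Hence $\mathbb E|S_j|\ge c$.

Let $T$ be the set of $t$ at which $U$ contains all pre-activations of layers up to $l-2$, and those of layer $l-1$ with $S_j>0$. Where the earlier layers lie in $U$, each pre-activation of the next layer is locally affine, with almost surely nonzero slope. By induction, $T$ is open and dense.

The set $T$ does not depend on the biases $b_j^{(l-1)}$ with $S_j<0$. At a uniform point of $T$, each of those units therefore lies in $U$ with conditional probability at most $1/2$. The derivative of the output there is $n^{-1/2}\sum_jS_j1_U(f_j^{(l-1)})$, whose mean is at least $\sqrt n\,\mathbb E|S_1|/4$. Together with (6), this gives

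$$\mathbb E\,\mathrm{Lip}_R(f^{(l)}(n))\asymp\sqrt n,\qquad\mathbb P\big(\mathrm{Lip}_R(f^{(l)}(n))\ge c\sqrt n\big)\ge c\qquad(n\ge I).$$

In particular, (D) does not imply (M).

## 5 Discussion

At the exponent $\gamma=1$, the regularity of the Gaussian limit and that of wide networks are different questions. The first is decided by the mean-square modulus of $\phi'$. The second also depends on sparse sets of pre-activations, which the limit ignores but a well-chosen input can reach, and $M_\sigma$ measures their effect.

The converse statements of Theorems 2 and 3 concern estimates that are uniform in the input dimension, and they are obtained from networks with one hidden layer. For one fixed $I$, we have shown that (D) is necessary but not sufficient for bounded Lipschitz constants, and that (D) with (M) is sufficient. We do not have an exact criterion at fixed $I$. We have not tracked the dependence of the constants on depth and radius, and the proofs use Gaussian weights and $\sigma_b>0$.

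## References

- D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- D. Bracale, S. Favaro, S. Fortini, S. Peluchetti. Large-width functional asymptotics for deep Gaussian neural networks. *ICLR*, 2021.
- S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Fractal and regular geometry of deep neural networks. arXiv:2504.06250, 2025.
- J. Dick, M. Feischl, F. Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526, 2026.
- S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025 (revised version).
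- S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092, 2023.
- X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* 480, 1975.
- A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
- P. Geuchen, D. Stöger, T. Telaar, F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356, 2023.
- E. Giné, J. Zinn. Some limit theorems for empirical processes. *Ann. Probab.* 12, 1984.
- B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. arXiv:2107.01562, 2021.
- D. Holzmüller, M. Schölpple. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.
- R. Jennrich. Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40, 1969.
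- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Lee et al. Deep neural networks as Gaussian processes. *ICLR*, 2018.
- M. Marcus, L. Shepp. Continuity of Gaussian processes. *Trans. Amer. Math. Soc.* 151, 1970.
- P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28, 2000.
- A. Matthews et al. Gaussian process behaviour in wide deep neural networks. *ICLR*, 2018.
- R. Neal. *Bayesian Learning for Neural Networks*. PhD thesis, University of Toronto, 1995.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 1987.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## SM A: proof of Lemma 2

By countability, it suffices to treat one fixed ball $B$. Suppose that $f^{(l)}$ is Lipschitz on $B$ with positive probability. By Proposition 2b, its Lipschitz constant there is integrable.

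### SM A.1: one hidden layer

Let $l=2$, and take a segment $x_t=x_0+te$, $0\le t\le\tau\le1$, in $B$. Put $g_t=f^{(1)}(x_t)=g_0+ty$. Since $\sigma_b>0$, the pair $(g_t,y)$ has a density $\pi_t(z,y)$. Given $g_t=z$, the variable $y$ is Gaussian with mean $\kappa_tz$. The coefficient $\kappa_t$ is bounded, and the conditional variance is bounded above and below, uniformly in $t$.

Let $d$ be the canonical distance of $t\mapsto Y_e^{(2)}(x_t)$. By (5), for $0<h\le t$,

$$d(t,t-h)^2=\sigma_w^2\iint y^2\big(\psi(z)-\psi(z-hy)\big)^2\pi_t(z,y)\,dz\,dy.$$

Let $J_z=\kappa_tz+[2,3]$ if $\kappa_tz\ge0$, and $J_z=\kappa_tz-[2,3]$ otherwise. Fix $|s|\le h$. For $y\in J_z$, put $(z',y')=(z+s,y+s/h)$. Then $z'-hy'=z-hy$ and $|y|,|y'|\ge1$. As $\|g_t\|_2\ge2\sigma$, both $\pi_t(z,y)$ and $\pi_t(z',y')$ are at least $c\gamma_\sigma(z)$. Moreover,

$$(\psi(z+s)-\psi(z))^2\le2(\psi(z)-\psi(z-hy))^2+2(\psi(z')-\psi(z'-hy'))^2.$$

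Integrate against $\gamma_\sigma(z)1_{J_z}(y)\,dy\,dz$, noting that $(z,y)\mapsto(z',y')$ is a translation. We obtain

$$d(t,t')\ge c\,\omega_\sigma(|t-t'|).$$

For each $t$, $|Y_e^{(2)}(x_t)|$ is almost surely bounded by the Lipschitz constant on $B$. Proposition 2c therefore gives sets $T_m\subset[0,\tau]$ with $|T_m|\le1/r_m$ and $\sup_t\sum_m2^{m/2}d(t,T_m)<\infty$. The points at Euclidean distance at least $r_{m+1}$ from $T_m$ have measure at least $\tau-2r_m$. Integrating the series in $t$ yields $\sum_m2^{m/2}\omega_\sigma(r_{m+1})<\infty$, contradicting $D_\sigma=\infty$.

### SM A.2: descent in depth

We show that if $f^{(l+1)}$ has an integrable Lipschitz constant on $B$, then so does $f^{(l)}$ on a smaller concentric ball. Together with SM A.1, this proves the lemma.

Let $q(x)=\|f^{(l)}(x)\|_2$, a Lipschitz function with $q\ge\sigma_b$. Let $h_k$ be the orthonormal Hermite polynomials and let $\xi\sim N(0,1)$. Mehler's formula gives

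$$\Sigma_{l+1}(x,y)=\sigma_b^2+\sigma_w^2\sum_{k\ge0}c_k(x)c_k(y)\Sigma_l(x,y)^k,\qquad c_k(x)=q(x)^{-k}\,\mathbb E[\phi(q(x)\xi)h_k(\xi)].$$

Each $c_k$ is locally Lipschitz. Since $\phi$ is not constant, some $c_k$ with $k\ge1$ is nonzero at the center of $B$. Put $u=\sigma_w\sqrt k\,\sigma_b^{k-1}c_k$.

The kernel $\Sigma_l^\circ=\Sigma_l-\sigma_b^2$ is positive semidefinite. By the binomial formula and Schur's product theorem, so is $\Sigma_{l+1}(x,y)-u(x)u(y)\Sigma_l^\circ(x,y)$. Thus $f^{(l+1)}$ has the law of $uf^\circ$ plus an independent centered process, where $f^\circ$ is centered Gaussian with covariance $\Sigma^\circ_l$.

By Jensen's inequality, $uf^\circ$ has an integrable Lipschitz constant on $B$. We can divide by $u$ on a smaller ball. Finally, $f^{(l)}$ has the law of $f^\circ$ plus a random constant. ∎

## SM B: proof of Lemma 3

For $\delta\le1$, let $X(\delta)\subset X$ be a $\delta$-net with $\log|X(\delta)|\le CI\log(e/\delta)$. Let $\pi_\delta$ be a nearest-point map onto it. Let $m_1\ge0$ be least with $r_{m_1+1}\le\varepsilon^6$. Then $2^{m_1}\le C\log(e/\varepsilon)$, and the index $m$ of the lemma satisfies $m\le m_1$. Write $x_i=\pi_{r_{i+1}}x$, and omit $\beta$ from the notation.

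### SM B.1: coarse scales

Suppose $|x-x'|\le3r_i^2$. The variable $\xi=S_1(\psi(g_1(x))-\psi(g_1(x')))$ is symmetric. By (4), $\mathbb Ee^{\lambda\xi}\le e^{C\lambda^2\theta_i^2}$ for $|\lambda|\le1/(16L)$. By (1), over any family of at most $e^{CI2^i}$ such pairs,

$$\mathbb E\max|V_x-V_{x'}|\le C\sqrt I\,\big(2^{i/2}\theta_i+2^i\sqrt\varepsilon\big).$$

Apply this to the pairs $(x_i,x_{i+1})$ with $i<m_1$, and to the pairs $(x_m,x_m')$ with $|x-x'|\le r_{m+1}$. The same argument gives $\mathbb E\max_x|V_{x_0}|\le C\sqrt I$. Summing along the chains reduces both assertions of the lemma to

$$n^{-1/2}\,\mathbb E\max_x|V_x-V_{x_{m_1}}|\le C\int_1^\infty\frac{M_\sigma(\varepsilon z)}{z^2}\,dz+C\varepsilon\log^2\frac e\varepsilon.\tag{9}$$

### SM B.2: removing the cell averages

Put $t_j(x)=\Phi_\sigma(g_j(x))$, so that $\psi(g_j(x))=\Psi(t_j(x))$. Since $\mathbb E\|G\|^2\le Cn$, the Cauchy–Schwarz inequality gives

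$$\mathbb E\max_{|x-x'|\le\delta}\frac1n\sum_j(1+|S_j|)\,|t_j(x)-t_j(x')|\le C\delta.\tag{10}$$

Let $k=k(\varepsilon)$ and write $\Psi=\Psi_k+\chi$. Let $E$ be the $\varepsilon^5$-neighborhood in $(0,1)$ of the endpoints of the $k$-cells. Then $|E|\le4\varepsilon$ and

$$|\Psi_k(t)-\Psi_k(t')|\le2L\big(1_E(t')+\varepsilon^{-5}|t-t'|\big).$$

By (3), $\mathbb E\exp(\frac12|S_1|1_E(t_1(x)))\le1+4C_0\varepsilon$. Use (1) on the net for the first term, and (10) for the second. The contribution of $\Psi_k$ to the left side of (9) is then at most $C\varepsilon\log(e/\varepsilon)$.

By the symmetry $v\mapsto-v$, the contribution of $\chi$ is at most $2\Upsilon$, where

$$\Upsilon=\mathbb E\max_{x\in X}\frac1n\sum_jS_j\chi(t_j(x)).$$

Let $x^*$ be a maximizer. For $s\ge0$ define measures on $(0,1)$ by

$$\nu_s^\pm=\frac1n\sum_j\mathbb P(\pm S_j>s,\ t_j(x^*)\in\cdot),\qquad\mu_{s,x}=\mathbb P(\pm S_1>s,\ t_1(x)\in\cdot),\qquad\mu_s=\sum_x\mathbb P(x^*=x)\mu_{s,x}.$$

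The last two do not depend on the sign. All have the same total mass, and all are absolutely continuous because $X$ is finite. We identify them with their densities. We have

$$\Upsilon=\int_0^\infty\Big(\int\chi\,(\nu_s^+-\mu_s)-\int\chi\,(\nu_s^--\mu_s)\Big)ds.\tag{11}$$

Fix $s$ and a sign, and drop them from the notation. With $q=2C_0e^{-s/2}$, (3) gives $\mu\le q/2$. Hence

$$p=1+(\nu-\mu)/q$$

is a probability density with $p\ge1/2$.

### SM B.3: the entropy of the maximizer

We claim that, for a constant $C_1\ge1$,

$$H_m(p)\le\varepsilon'm\quad\text{for all }m\ge k,\qquad\text{where }\varepsilon'=C_1\varepsilon e^{s/2}.\tag{12}$$

The case $m=0$ is trivial. Let $m\ge\max(k,1)$, so that $2^{-m}\le\varepsilon$. The deterministic function $F=\log p_m$ takes values in $[-1,m\log2]$.

Put $\eta=2^{-3m}$ and $\delta=2^{-5m}$. Let $E'$ be the $\eta$-neighborhood of the endpoints of the $m$-cells, so that $|E'|\le2^{1-2m}$. Let $F^*=m\log2$ on $E'$ and $F^*=F$ elsewhere. For all $t,t'$,

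$$F(t)\le F^*(t')+(m+1)\frac{|t-t'|}\eta,\qquad e^{F^*(t')}\le e^{F(t)}+2^m\Big(1_{E'}(t')+\frac{|t-t'|}\eta\Big).\tag{13}$$

For each $x'\in X(\delta)$, the variable

$$\zeta_{x'}=\sum_j1_{\{\pm S_j>s\}}F^*(t_j(x'))-n\int(e^{F^*}-1)\,\mu_{x'}$$

satisfies $\mathbb Ee^{\zeta_{x'}}\le1$, because $(1+u)^n\le e^{nu}$. By (1), $\mathbb E\zeta_{\pi_\delta x^*}\le CIm$.

The first inequality in (13), together with (10), now gives

$$\int F\nu\le\mathbb E\int(e^{F^*}-1)\,\mu_{\pi_\delta x^*}+C\varepsilon m.$$

The second, together with (3), gives for each fixed $x$

$$\int(e^{F^*}-1)\,\mu_{\pi_\delta x}\le\int(e^F-1)\,\mu_x+C2^{-m}.$$

Combine these two bounds. Since $e^F-1-F\ge0$, $\mu\le q/2$ and $\int e^F=1$,

$$\int F(\nu-\mu)\le\int(e^F-1-F)\,\mu+C\varepsilon m\le-\frac q2\int F+C\varepsilon m.$$

Therefore $H_m(p)=\int Fp\le\frac12\int F+C\varepsilon m/q$. By Jensen's inequality $\int F\le0$, and (12) follows.

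### SM B.4: conclusion

We now make the first $k$ digits fair. Let $\lambda=\frac12 1_{\{p_k\le2\}}$ and $\tilde p=1+\lambda(p-p_k)$. This is a probability density with $\tilde p_k=1$. For $m\ge k$, $\tilde p_m$ is a convex combination of $p_m/p_k$ and $1$, with weight $\lambda p_k$ on the first. Hence

$$H_m(\tilde p)\le\int\lambda\,p_m\log(p_m/p_k)\le H_m(p)-H_k(p)\le\varepsilon'm.$$

The middle step uses that $p_m\log(p_m/p_k)$ has a nonnegative integral on each $k$-cell. Since $k(\varepsilon')\le k$, we get $\tilde p\in\mathcal P(\varepsilon')$.

We have $\int\Psi(\tilde p-1)=\int\lambda\chi p$. Also, $u\le C(u\log u-u+1)$ for $u\ge2$, so $\int_{\{p_k>2\}}p\le CH_k(p)$. It follows that

$$\Big|\int\chi(\nu-\mu)\Big|=q\Big|\int\chi p\Big|\le2qM_\sigma(\varepsilon')+CqH_k(p)\le Ce^{-s/2}M_\sigma(C_1\varepsilon e^{s/2})+C\varepsilon k.$$

Use this in (11) for $s\le2\log(1/\varepsilon)$, and the trivial bound $Ce^{-s/2}$ for larger $s$. The substitution $z=C_1e^{s/2}$ gives (9). ∎

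## SM C: proof of Lemma 6

### SM C.1: reduction to an empirical process

Let $\mathbb S=\{x:|x|=R,\ x_I=0\}$, a sphere of dimension $d=\lceil32\varepsilon n\rceil$. For $x\in\mathbb S$, the variable $g_j(x)=f_j^{(1)}(x,n)$ has law $\gamma=\gamma_\sigma$. The correlation $\rho$ between $g_j(x)$ and $g_j(x')$ lies in an interval $[\rho_0,1]$ with $\rho_0>-1$, and

$$s:=\sqrt{1-\rho}=\frac{\sigma_w|x-x'|}{\sqrt2\,\sigma}.$$

Let $P_\rho F(u)=\mathbb EF(\rho u+\sigma\sqrt{1-\rho^2}\,\xi)$, with $\xi\sim N(0,1)$. This operator is self-adjoint on $L^2(\gamma)$. For bounded $F$ and $\rho<1$,

$$|(P_\rho F)'(u)|\le\frac Cs\,\mathbb E\big|\xi\,F(\rho u+\sigma\sqrt{1-\rho^2}\,\xi)\big|.\tag{14}$$

Taking the essential supremum over uniformly distributed pairs in $\mathbb S$ at distance $\varepsilon$, define

$$\Lambda=\operatorname*{ess\,sup}_{|x-x'|=\varepsilon}\Big|\sum_j\big(\psi(g_j(x))-\psi(g_j(x'))\big)\Big|.$$

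Almost surely, at almost every $x\in\mathbb S$, the derivative of $f^{(2)}(n)$ in the last coordinate is $n^{-1/2}\sum_jw^{(2)}_{1j}w^{(1)}_{jI}\psi(g_j(x))$. The multipliers are iid, symmetric and independent of the $g_j$ on $\mathbb S$. The summands in $\Lambda$ are centered. Jensen's inequality and symmetrization therefore give

$$\mathbb E\Delta_{R+1,2\varepsilon}(f^{(2)}(n))\ge cn^{-1/2}\,\mathbb E\Lambda.\tag{15}$$

### SM C.2: the planted law

Let $k=k(\varepsilon)$, and take $p\in\mathcal P(\varepsilon)$ nearly attaining $M_\sigma(\varepsilon)$. We modify it in three steps, each of which preserves membership in $\mathcal P(\varepsilon)$.

1. Replace $p$ by $p_N$ with $N$ large.
2. Set it equal to $1$ on the $k$-cells not contained in $[\varepsilon,1-\varepsilon]$. These have total mass at most $4\varepsilon$.
3. Average it with the constant $1$.

Then $h=p\circ\Phi_\sigma$ is a bounded step function and a density with respect to $\gamma$. It satisfies $h\ge1/2$ and

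$$\Big|\int\psi\,(h-1)\,d\gamma\Big|\ge\tfrac13M_\sigma(\varepsilon)-C\varepsilon.\tag{16}$$

We transport cells to $\mathbb R$ by $\Phi_\sigma^{-1}$. Let $J$ be the union of the $k$-cells left unchanged in step 2, so that $h=1$ outside $J$. On $J$ the Gaussian density is at least $c\varepsilon$, so these cells have length at most $C\varepsilon^3$. Since $h-1$ has mean zero on each of them,

$$\Big|\int F(h-1)\,d\gamma\Big|\le C\varepsilon^3\,\mathrm{Lip}(F)\qquad\text{for Lipschitz }F.\tag{17}$$

Let $\mathbb Q_x$ be the law of the first layer with density $\mathcal L_x=\prod_jh(g_j(x))$ relative to $\mathbb P$. Let $\mathbb Q$ be its average over uniform $x\in\mathbb S$, with density $\mathcal L=\mathbb E_x\mathcal L_x$.

Draw a uniform pair $(x,x')$ at distance $\varepsilon$, and then the layer from $\mathbb Q_x$. The joint law is absolutely continuous with respect to the product law, so the sum at this pair is almost surely bounded by $\Lambda$. Therefore

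$$\mathbb E_{\mathbb Q}\Lambda\ge n\Big|\int(\psi-P_\rho\psi)(h-1)\,d\gamma\Big|\ge n\big(\tfrac13M_\sigma(\varepsilon)-C\varepsilon\big).\tag{18}$$

Here we used (16), (17) and the bound $\mathrm{Lip}(P_\rho\psi)\le C/\varepsilon$ from (14).

### SM C.3: the cost of planting

Put $e(\rho)=\int h\log P_\rho h\,d\gamma$. We first show that, for $\rho<1$,

$$e(\rho)\le C\varepsilon^2+8\varepsilon\log(1/s)\,1_{\{s<\varepsilon\}}.\tag{19}$$

Let $F=P_\rho h$. Let $U\sim\gamma$ be independent of $\xi$, and put $U'=\rho U+\sigma\sqrt{1-\rho^2}\,\xi$. Then $U'\sim\gamma$ and $\mathbb E[|\xi|\mid U']\le1+|U'|/\sigma$. By (14) and (17),

$$\int|F'|\,d\gamma\le\frac Cs\int(1+|u|)h\,d\gamma\le\frac Cs.$$

For $m\ge k$, let $F^*$ equal the supremum of $F$ on each $m$-cell in $J$, and equal $F$ outside $J$. Then

$$\int(F^*-F)\,d\gamma\le2^{-m}\int_J|F'(u)|\,du\le\frac{C2^{-m}}{\varepsilon s}.$$

In $\int h\log F^*d\gamma$ we may replace $h$ by its average over $m$-cells. Since $\int F\,d\gamma=1$, (2) gives

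$$e(\rho)\le H_m(p)+\frac{C2^{-m}}{\varepsilon s}.$$

Choose $m=k$ if $s\ge\varepsilon$, in which case $H_m(p)=0$. Choose $m=\lceil4\log_2(1/s)\rceil$ otherwise. This proves (19).

Under $\mathbb Q_x$, the $g_j(x)$ are iid with law $h\,d\gamma$. Given them, the layer has the same conditional law as under $\mathbb P$. The conditional Jensen inequality yields

$$\mathbb E_{\mathbb Q}\log\mathcal L\le\mathbb E_x\mathbb E_{\mathbb Q_x}\log\mathbb E_{x'}\prod_jP_{\rho(x,x')}h(g_j(x)),$$

where $x'$ is now uniform on $\mathbb S$ and independent of $x$.

The function $\log P_\rho h(u)$ is bounded, and it is continuous in $\rho\in[\rho_0,1]$ for all but finitely many $u$. By the uniform law of large numbers for a compact parameter set (Jennrich, 1969),

$$\mathbb E_{\mathbb Q_x}\sup_\rho\Big|\frac1n\sum_j\log P_\rho h(g_j(x))-e(\rho)\Big|\to0.$$

This expectation does not depend on $x$ or $I$. By (19),

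$$\mathbb E_{\mathbb Q}\log\mathcal L\le o(n)+C\varepsilon^2n+\log\big(1+\mathbb E_{x'}[s^{-d/4};\,s<\varepsilon]\big).$$

The volume bound for spherical caps gives $\mathbb P_{x'}(s\le t)\le(Ct)^d\le t^{d/2}$ for $t\le\varepsilon$, when $\varepsilon$ is small. The last expectation is therefore at most $2$, and

$$\mathbb E_{\mathbb Q}\log\mathcal L\le C\varepsilon^2n+o(n).$$

Changing one unit changes $\Lambda$ by at most $4L$. Hence $\mathbb Ee^{\lambda(\Lambda-\mathbb E\Lambda)}\le e^{2L^2n\lambda^2}$. By (2), after optimizing $\lambda$,

$$\mathbb E_{\mathbb Q}\Lambda-\mathbb E\Lambda\le C\sqrt{n\,\mathbb E_{\mathbb Q}\log\mathcal L}\le C\varepsilon n+o(n).$$

Together with (15) and (18), this proves the lemma. ∎

## SM D: proof of Lemma 7

We keep the notation of the proof of Lemma 5. For finite $X\subset B_R$, let

$$K_l(\delta)=\{(J^{(l)}(x)-J^{(l)}(x'))u:\ x,x'\in X,\ |x-x'|\le\delta,\ |u|\le1\},$$

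$$\Omega_l(\delta)=\limsup_{I/n\to0}\ \sup_X\ \mathbb E\Big[\mathrm{rad}(K_l(\delta))+\frac{w(K_l(\delta))}{\sqrt I};\ \mathcal E_l\Big].$$

The width $w(K_l(\delta))$ is the conditional mean of the largest gradient increment of $f^{(l)}(n)$ over these pairs. By the two reductions in the proof of Lemma 5, it suffices to show that $\Omega_l(\delta)\to0$ as $\delta\to0$. We have $\Omega_1=0$, and we proceed by induction.

Condition on the first $l-1$ layers in $\mathcal E_l$, and write $J=J^{(l)}$. Fix $\eta\in(0,1)$ and $m$ with $r_{m+1}\le\eta$. For $|x-x'|\le r_{m+1}$, put $x_0=\pi_\eta x$ and $d_j=\psi(g_j(x))-\psi(g_j(x'))$. The $j$-th coordinate of $(J^{(l+1)}(x)-J^{(l+1)}(x'))u$ is $\sigma_wn^{-1/2}$ times

$$\psi(g_j(x))\langle G_j,(J(x)-J(x_0))u\rangle-\psi(g_j(x'))\langle G_j,(J(x')-J(x_0))u\rangle+d_j\langle G_j,J(x_0)u\rangle.$$

The directions in the first two terms belong to $K_l(2\eta)$. These terms contribute at most $C\Omega_l(2\eta)$ to $\Omega_{l+1}(r_{m+1})$. For the radius this follows from $\|G\|\le4\sqrt n$. For the width it follows from Lemma 4, since $z\le C\sqrt I$ by Lemma 3.

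The third term is linear in $u$. At the cost of a factor $2$, we may restrict $u$ to a $\frac12$-net of the unit sphere. The normalized vectors $J(x_0)u$ then lie in a set $K_0$ of unit vectors with $\log(2|K_0|)\le C_\eta I$.

*Width of the third term.* We must bound $\mathbb E\max_{K_0}Z_m$. Let $b=4\log(e/\varepsilon)$. By (3), $\mathbb E\exp(\frac14|S_1|1_{\{|S_1|>b\}})\le1+C\varepsilon$. So (1) gives

$$\mathbb E\max_{\beta\in K_0}\frac1{\sqrt n}\sum_j|S_j|1_{\{|S_j|>b\}}\le C_\eta\sqrt{I\varepsilon}.$$

The truncated variables $S_j1_{\{|S_j|\le b\}}d_j$ are centered and bounded by $2Lb$. By (4), their variance is at most $C\theta_m^2$. Proposition 3 and a union bound give

$$\mathbb E\max_{K_0}Z_m\le2\max_{K_0}\mathbb EZ_m+C_\eta\sqrt I\,(\theta_m+b\sqrt\varepsilon).$$

By Lemma 3 and $\Xi(\varepsilon)\to0$, the contribution to $\Omega_{l+1}(r_{m+1})$ is at most $C_\eta\Theta_m$.

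*Radius of the third term.* With $y_j=\langle G_j,\beta\rangle$ and any $b'>0$, its square is at most a constant times

$$b'\max_{x,x'}\frac1n\sum_jd_j^2+\max_{\beta\in K_0}\frac1n\sum_jy_j^21_{\{y_j^2>b'\}}.$$

By (1), the second maximum has mean at most $C_\eta\varepsilon+Ce^{-b'/8}$.

For the first, append a zero coordinate to $a$, and let $\beta_0$ be the new basis vector. Its multipliers $S_j$ are symmetric and independent of the $g_j$. Symmetrization, contraction, (4) and Lemma 3 give, for small $\varepsilon$,

$$\mathbb E\max_{x,x'}\frac1n\sum_jd_j^2\le C\theta_m^2+Cn^{-1/2}\,\mathbb EZ_m(\beta_0)\le C\theta_m^2+C\sqrt\varepsilon.$$

With $b'=1/\theta_m$, the contribution of the radius is at most $C\sqrt{\theta_m}$.

Altogether,

$$\Omega_{l+1}(r_{m+1})\le C\,\Omega_l(2\eta)+C_\eta\Theta_m+C\sqrt{\theta_m}.$$

By (D), $\Theta_m\to0$. Letting first $m\to\infty$ and then $\eta\to0$ completes the induction. ∎

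## SM E: proof of Proposition 4

Neither $D_\sigma$ nor $M_\sigma$ depends on the version of $\psi$, so we take $\psi=\psi_1+\psi_2$ everywhere. We have $\omega_\sigma(h)\le C\sqrt h+C\log^{-\alpha}(1/h)$, which gives (D). For (M$_0$) we use the adaptive truncation of Ossiander (1987).

Let $O_j(t)$ be the oscillation of $\Psi$ on the $2^j$-cell containing $t$. This cell has length $r_j$. The contribution of $\psi_1$ to $\|O_j\|_2$ is at most $C\sqrt{r_j}$. The cells inside $[\sqrt{r_j},1-\sqrt{r_j}]$ correspond to real intervals of length at most $C\sqrt{r_j}$, and the other cells have total length $O(\sqrt{r_j})$. Hence

$$\|O_j\|_2\le\tau_j:=C2^{-\alpha j}.$$

Let $p\in\mathcal P(\varepsilon)$ with $\varepsilon<1$. If $F$ is constant on $m$-cells and $|F|\le\lambda$, then (2) and the bound $e^u\le1+u+u^2$ on $[-1,1]$ give

$$\Big|\int F(p-1)\Big|\le\lambda\varepsilon m+\|F\|_2^2/\lambda.\tag{20}$$

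Let $j_0$ be largest with $2^{j_0}\le k(\varepsilon)$, and put $\lambda_j=\tau_j/\sqrt{\varepsilon2^j}$. Let $N(t)$ be the first $j\ge j_0$ with $O_j(t)>\lambda_j$, or $\infty$ if there is none. Then

$$\Psi-\Psi_{2^{j_0}}=\sum_{j\ge j_0}(\Psi_{2^{j+1}}-\Psi_{2^j})1_{\{N>j\}}+\sum_{j\ge j_0}(\Psi-\Psi_{2^j})1_{\{N=j\}},$$

and $\int\Psi_{2^{j_0}}(p-1)=0$.

The $j$-th term of the first sum is bounded by $\min(O_j,\lambda_j)$ and is constant on $2^{j+1}$-cells. By (20), its integral against $p-1$ is at most $3\tau_j\sqrt{\varepsilon2^j}$ in absolute value.

The $j$-th term of the second sum is dominated by $F_j=O_j1_{\{N=j\}}$, which is constant on $2^j$-cells. Its integral against $p-1$ is thus at most $2\int F_j+|\int F_j(p-1)|$ in absolute value. We have $\int F_j\le\tau_j^2/\lambda_j$. For $j=j_0$, $\int F_j(p-1)=0$. For $j>j_0$ we have $F_j\le\lambda_{j-1}$, because $O_j\le O_{j-1}$, and (20) applies. In both cases the bound is $C\tau_j\sqrt{\varepsilon2^j}$.

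Summing over $j$,

$$M_\sigma(\varepsilon)\le C\sqrt\varepsilon\sum_{j\ge j_0}2^{(1/2-\alpha)j}\le C\sqrt\varepsilon\,\log^{1/2-\alpha}(e/\varepsilon)=o(\sqrt\varepsilon).\qquad∎$$
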